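\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\suppp}{\operatorname{supp}^{+}}
\newcommand{\suppm}{\operatorname{supp}^{-}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Simple Analysis of Long-Step Steepest Descent\\
for M-convex Function Minimization\\
Using a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oki and Shioura proved that one pass of long steps over the directions
$\chi_i-\chi_j$ strictly increases the steepest slope of an M-convex function,
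and derived a time bound for minimization from this fact.
We give a simpler proof, consisting of one application of the exchange axiom
and one loop invariant.
The same invariant proves their theorems on constrained minimization
and on polyhedral M-convex functions.
\end{abstract}

\section{Introduction}

An M-convex function on $\Z^n$ can be minimized by moving repeatedly along a
steepest direction of the form $\chi_i-\chi_j$, where $\chi_i$ is the $i$-th
unit vector. A \emph{long step} follows such a direction until its slope changes.
The obstacle to counting long steps is that an exhausted direction can regain
its old slope after a move in another direction.

The main theorem of Oki and Shioura \cite[Theorem~3.4]{OS} says that this
obstacle disappears when the pairs $(i,j)$ are treated row by row:
after one pass, the minimum slope is strictly larger than before.
Their time bound \cite[Theorem~3.5]{OS} follows from it.
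They also obtain the analogous results for a constrained problem and for
polyhedral M-convex functions on $\R^n$.

\paragraph{Our Contribution}
We prove these results for the same algorithms, with no additional assumption.
Write $f'(y;i,j)$ for the slope of $f$ at $y$ along $\chi_i-\chi_j$.
If a step of slope $\mu$ along $\chi_h-\chi_k$ takes $y$ to $\hat y$, then
\begin{equation}\label{eq:key}
 f'(\hat y;i,j)\ \ge\
 \min\bigl\{\,f'(y;i,j),\ \ f'(y;i,k)+f'(y;h,j)-\mu\,\bigr\}.
\end{equation}
When $\mu$ is the minimum slope, an exhausted pair $(i,j)$ can therefore return
to slope $\mu$ only if both $(i,k)$ and $(h,j)$ have slope $\mu$.
In a row-by-row pass one of these two is already exhausted, and the theorem follows.

The proof in \cite{OS}, which is the only earlier one we know, uses three
statements: the minimum slope does not decrease (Proposition~3.3 there),
an exhausted pair stays exhausted within its row (Lemma~3.6), and an exhausted
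row stays exhausted (Lemma~3.7). Each has its own exchange argument, and the
inner and outer loops have separate inductions.
Inequality \eqref{eq:key} replaces all three statements, and one induction suffices.

Since \eqref{eq:key} assumes neither that the step is steepest nor that $\mu$ is
negative, it also applies unchanged to the constrained problem, in place of
\cite[Proposition~A.1, Lemmas~A.2 and~A.3]{OS}.
For polyhedral functions we derive \eqref{eq:key} directly from the exchange axiom.
This replaces \cite[Propositions~5.2 and~A.4, Lemmas~A.5 and~A.6]{OS}
and avoids the global lower bound \cite[Theorem~4.15]{MS} used there.

\paragraph{Related Work}
On $\Z^n$, inequality \eqref{eq:key} is a rewriting of the known local exchange
property \cite[Section~6.2]{Mbook}. That property also occurs inside the proofs
of \cite{OS}, where the term for $(h,j)$ is estimated away at once.
The simplification comes from keeping this term and using an invariant on
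individual pairs.
For the indicator function of a base polyhedron, \eqref{eq:key} is the classical
description of the exchangeable pairs that an exchange can create.
Combining that description with a lexicographic rule goes back to
Sch\"onsleben \cite{Sch} and Lawler and Martel \cite{LM}; see also \cite{Fuj}.

\paragraph{Organization of This Paper}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:M} proves the
main theorem. Sections~\ref{sec:const} and~\ref{sec:poly} treat the constrained
and polyhedral cases. To pass from the increase of the slope to correctness and
running time we use the same known facts as \cite{OS}.
Short proofs of these are included in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$. For $i,j\in N$ we abbreviate $\chi_{ij}=\chi_i-\chi_j$,
so that
\[
 \chi_{ii}=\mathbf{0},\qquad \chi_{hk}+\chi_{ij}=\chi_{ik}+\chi_{hj}.
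\]
The index sets of the positive and the negative components of a vector $x$ are
$\suppp(x)$ and $\suppm(x)$, and $x(R)=\sum_{i\in R}x(i)$.
The set on which a function $f$ is finite is $\dom f$.
As in \cite{OS}, it is always nonempty and bounded, and an evaluation of $f$
takes constant time. Each factor in a time bound is understood to be at least one.

\paragraph{M-convex function}
A function $f:\Z^n\to\R\cup\{+\infty\}$ is \emph{M-convex} \cite{M96,Mbook}
if it has the following property.
\begin{quote}
\textbf{(M-EXC)} For $z,y\in\dom f$ and $i\in\suppp(z-y)$, some
$l\in\suppm(z-y)$ satisfies
\begin{equation}\label{eq:exc}
 f(z)+f(y)\ge f(z-\chi_{il})+f(y+\chi_{il}).
\end{equation}
\end{quote}

\paragraph{Slope and long step}
For $y\in\dom f$ put
\[
 f'(y;i,j)=f(y+\chi_{ij})-f(y),\qquad
 \varphi(y)=\min_{i,j\in N}f'(y;i,j)\le 0.
\]
If $h\ne k$ and $\mu=f'(y;h,k)$ is finite, the \emph{long step} along $\chi_{hk}$
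has length
\[
 \bar c(y;h,k)=\max\{\lambda\in\Z_+\mid f(y+\lambda\chi_{hk})=f(y)+\lambda\mu\}.
\]
The function $\psi(\lambda)=f(y+\lambda\chi_{hk})$ is convex, since (M-EXC) gives
$\psi(a)+\psi(b)\ge\psi(a+1)+\psi(b-1)$ for $a<b$.
Hence a long step amounts to repeating the \emph{unit step} $y:=y+\chi_{hk}$
for as long as $f'(y;h,k)=\mu$.
Binary search finds its length in $\Oh(\log L_\infty)$ time, where $L_\infty$
is the $\ell_\infty$-diameter of $\dom f$.

\section{Application to M-convex Function Minimization}\label{sec:M}

Throughout this section, $f$ is an M-convex function on $\Z^n$.

\subsection{Review of Long-Step Algorithm}

Let $\tau(y)$ be the $\ell_1$-distance from $y$ to the set of minimizers of $f$.
The following facts are known; see Section~\ref{app:known} for a proof.

\begin{prop}[{\cite[Theorem~6.26]{Mbook}, \cite[Corollary~4.2]{S22}}]
\label{prop:known}
Let $y\in\dom f$.\\
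{\rm (i)} If $\varphi(y)=0$, then $y$ minimizes $f$.\\
{\rm (ii)} If $f'(y;h,k)=\varphi(y)<0$, then $\tau(y+\chi_{hk})=\tau(y)-2$.
\end{prop}

The algorithm \textsc{M-LSD2} of \cite{OS} starts from any $x=x_0\in\dom f$.
While $\varphi(x)<0$, it replaces $x$ by the output of the following procedure.

\begin{flushleft}
\textbf{Procedure} \textsc{M-IncSlope}$(x)$\\
\textbf{Step 0:} Put $y:=x$ and $\mu:=\varphi(x)$.\\
\textbf{Step 1:} For each $h\in N$ in turn, run Step 1-1 for each $k\in N$.\\
\quad\textbf{Step 1-1:} If $f'(y;h,k)=\mu$, put $y:=y+\bar c(y;h,k)\chi_{hk}$.\\
\textbf{Step 2:} Output $x':=y$.
\end{flushleft}

\noindent
The order of the \emph{rows} $\{h\}\times N$ and the order within each row are
arbitrary. The pairs $(h,h)$ are skipped in \cite{OS}; including them changes
nothing, because $f'(y;h,h)=0>\mu$.

The main theorem is stated next and proved in Section~\ref{sec:proof}.

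\begin{theorem}[{\cite[Theorem~3.4]{OS}}]\label{thm:main}
If $x\in\dom f$ and $\varphi(x)<0$, then \textsc{M-IncSlope}$(x)$ returns
a vector $x'$ with $\varphi(x')>\varphi(x)$.
Moreover, every unit step it makes is in a steepest direction at the current vector.
\end{theorem}

\begin{theorem}[{\cite[Theorem~3.5]{OS}}]\label{thm:time}
If $f$ is integer-valued, then \textsc{M-LSD2} finds a minimizer with at most
$\min\{n^2|\varphi(x_0)|,\tau(x_0)/2\}$ long steps, in
$\Oh(n^2(\log L_\infty)\min\{|\varphi(x_0)|,\tau(x_0)\})$ time.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, each call of the procedure increases the integer
$\varphi(x)\le0$, so there are at most $|\varphi(x_0)|$ calls.
By Proposition~\ref{prop:known}, the output is a minimizer and there are
$\tau(x_0)/2$ unit steps in total.
A call makes between $1$ and $n^2$ long steps, each containing a unit step,
and takes $\Oh(n^2\log L_\infty)$ time.
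\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{lemma}\label{lem:key}
Let $y$ and $\hat y=y+\chi_{hk}$ lie in $\dom f$, and put $\mu=f'(y;h,k)$.
Then \eqref{eq:key} holds for all $i,j\in N$.
\end{lemma}

\begin{proof}
We may assume that $z=\hat y+\chi_{ij}$ lies in $\dom f$.
Note that $z-\chi_{ij}=\hat y$ and $z-\chi_{ik}=y+\chi_{hj}$.
After $f(y)+f(\hat y)$ is added to both sides, \eqref{eq:key} thus says that
\eqref{eq:exc} holds for some $l\in\{j,k\}$.
If $i\in\{j,k\}$, take $l=i$.
Otherwise $i\in\suppp(z-y)$, and (M-EXC) provides
$l\in\suppm(z-y)\subseteq\{j,k\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a pair \emph{finished} once Step 1-1 has been completed for it.
We show that, throughout the procedure,
\begin{equation}\label{eq:inv}
 f'(y;i,j)\ge\mu\ \text{ for every pair $(i,j)$, strictly if $(i,j)$ is finished.}
\end{equation}
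This gives both assertions, since every unit step has slope $\mu$ and every
pair is finished at the end.

Initially \eqref{eq:inv} holds by the definition of $\mu$.
Suppose that it holds before a unit step along $\chi_{hk}$.
Then both terms of the minimum in \eqref{eq:key} are at least $\mu$.
If $(i,j)$ is finished, the first term exceeds $\mu$.
So does the second, because $(i,k)$ or $(h,j)$ is also finished:
for $i\ne h$ the whole row $i$ is finished, and for $i=h$ we have $(h,j)=(i,j)$.
Thus the step preserves \eqref{eq:inv}.
Finally, $(h,k)$ itself becomes finished only when its slope differs from $\mu$,
and hence exceeds~$\mu$.
\end{proof}

\begin{remark}
The proof uses only one property of the order:
if $(i,j)$ precedes $(h,k)$, then so does $(i,k)$ or $(h,j)$.
Theorem~\ref{thm:main} therefore also holds if the pairs $(i,j)$ are treated
column by column, or in nondecreasing order of $i+j$.
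\end{remark}

\section{Application to Constrained M-convex Function Minimization}
\label{sec:const}

Let $f$ be M-convex on $\Z^n$, and let $\emptyset\ne R\subsetneq N$.
We now minimize $f(x)$ subject to $x(R)=r$, assuming that some $x\in\dom f$
meets this constraint.

\subsection{Review of Long-Step Algorithm}

Put $r_0=\min\{x(R)\mid x\in\dom f\}$ and assume $r>r_0$.
Repeated use of (M-EXC) joins any two points of $\dom f$ by unit steps within
$\dom f$, so $x(R)=q$ is feasible for every integer $q\in[r_0,r]$.
Let $v(q)$ and $M(q)$ be the optimal value and the set of optimal solutions
under this constraint, and put
\[
 \zeta(q)=v(q+1)-v(q),\qquad
 \varphi^R(y)=\min_{i\in R,\ j\in N\setminus R}f'(y;i,j).
\]
The next fact is known; see Section~\ref{app:tak} for a proof.

\begin{prop}[{\cite[Lemma~3]{Tak}}]\label{prop:tak}
If $r_0\le q<r$ and $y\in M(q)$, then $\varphi^R(y)=\zeta(q)$.
Hence $y+\chi_{hk}\in M(q+1)$ for every $(h,k)\in R\times(N\setminus R)$
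attaining $\varphi^R(y)$.
\end{prop}

The procedure \textsc{ConstM-IncSlope}$(x)$ of \cite{OS} differs from
\textsc{M-IncSlope}$(x)$ in three ways: $\mu=\varphi^R(x)$, the pair $(h,k)$
ranges over $R\times(N\setminus R)$, and the step length is truncated to
$\min\{r-y(R),\bar c(y;h,k)\}$.
The algorithm \textsc{ConstM-LSD2} starts from a given vector in $M(r_0)$ and
calls this procedure until $x(R)=r$.

\subsection{Use of the Invariant}

The following statement does not require the input $x$ to be optimal.

\begin{theorem}[{cf.~\cite[Theorem~4.5]{OS}}]\label{thm:const}
Let $x\in\dom f$ satisfy $x(R)<r$ and $\varphi^R(x)<+\infty$.
Every unit step of \textsc{ConstM-IncSlope}$(x)$ attains $\varphi^R$ at the
current vector. If the output $x'$ has $x'(R)<r$, then
$\varphi^R(x')>\varphi^R(x)$.
\end{theorem}

\begin{proof}
If $(i,j)$ and $(h,k)$ lie in $R\times(N\setminus R)$, then so do $(i,k)$ and
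$(h,j)$. The proof of \eqref{eq:inv} therefore applies to this set of pairs
until $y(R)$ reaches $r$, after which $y$ does not move.
\end{proof}

\begin{theorem}[{cf.~\cite[Theorem~4.6]{OS}}]
\textsc{ConstM-LSD2} returns a vector in $M(r)$.
If $f$ is integer-valued, it makes at most
$\min\{\zeta(r-1)-\zeta(r_0)+1,\ r-r_0\}$ calls, each taking
$\Oh(|R|(n-|R|)\log L_\infty)$ time.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:tak} and Theorem~\ref{thm:const}, the current vector
$y$ always lies in $M(y(R))$, and the unit step leaving $M(q)$ has slope $\zeta(q)$.
Each call increases $x(R)$, so there are at most $r-r_0$ calls.
Their values of $\mu$ increase strictly, from $\zeta(r_0)$ in the first call to
$\zeta(r-1)$ in the last.
A call performs at most one binary search per pair.
\end{proof}

The time bound in \cite{OS} is written with $\zeta(r)-\zeta(r_0)$.
It follows from ours, because \eqref{eq:key} and Proposition~\ref{prop:tak} give
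$\zeta(r-1)\le\zeta(r)$ whenever $\zeta(r)$ is defined.

\section{Application to Polyhedral M-convex Function Minimization}
\label{sec:poly}

\subsection{Review of Long-Step Algorithm}

A polyhedral convex function $f:\R^n\to\R\cup\{+\infty\}$ is \emph{M-convex}
\cite{MS} if it has the following property.
\begin{quote}
\textbf{(M-EXC$[\R]$)} For $z,y\in\dom f$ and $i\in\suppp(z-y)$, some
$l\in\suppm(z-y)$ satisfies
\[
 f(z)+f(y)\ge f(z-\eps\chi_{il})+f(y+\eps\chi_{il})
\]
for all sufficiently small $\eps>0$.
\end{quote}
In this section $f$ is such a function, and $f'(y;i,j)\in\R\cup\{+\infty\}$
denotes its one-sided directional derivative along $\chi_{ij}$. By convexity,
\begin{equation}\label{eq:conv}
 f(y+\eps\chi_{ij})\ge f(y)+\eps f'(y;i,j)\qquad(\eps>0).
\end{equation}
We define $\varphi$ and $\bar c$ as before, now with real step lengths.
The procedure and the algorithm of Section~\ref{sec:M} then become
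\textsc{PM-IncSlope} and \textsc{PM-LSD2} of \cite{OS}.

\begin{theorem}[{\cite[Theorems~5.3 and~5.4]{OS}}]\label{thm:poly}
If $x\in\dom f$ and $\varphi(x)<0$, then \textsc{PM-IncSlope}$(x)$ returns
a vector $x'$ with $\varphi(x')>\varphi(x)$.
The algorithm \textsc{PM-LSD2} reaches a minimizer of $f$ after finitely many calls.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:poly}}

There are no unit steps on $\R^n$, so we prove \eqref{eq:key} for a whole long step.

\begin{lemma}\label{lem:poly}
Let $y\in\dom f$, let $\mu=f'(y;h,k)$ be finite, and let
$\hat y=y+\lambda\chi_{hk}$ with $\lambda\ge0$ satisfy
$f(\hat y)=f(y)+\lambda\mu$. Then \eqref{eq:key} holds for all $i,j\in N$.
\end{lemma}

\begin{proof}
Take any real $\sigma$ smaller than the right-hand side of \eqref{eq:key}.
Let $(s,t)$ be a minimizer over $[0,\lambda]\times[0,1]$ of the polyhedral
convex function
\[
 g(s,t)=f(y+s\chi_{hk}+t\chi_{ij})-s\mu-t\sigma .
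\]
It is enough to show that $t=0$. Indeed, \eqref{eq:conv} then gives
$g(\lambda,\delta)\ge g(s,0)\ge f(y)$ for $\delta\in[0,1]$.
This reads $f(\hat y+\delta\chi_{ij})\ge f(\hat y)+\delta\sigma$, so
$f'(\hat y;i,j)\ge\sigma$.

Suppose that $t>0$, and put $z=y+s\chi_{hk}+t\chi_{ij}\in\dom f$.
Call a pair $(a,b)$ \emph{good} if
\[
 f(z)\ge f(z-\eps\chi_{ab})+\eps f'(y;a,b)
 \qquad\text{for all sufficiently small }\eps>0.
\]
One of $(i,j)$ and $(i,k)$ is good. This is trivial if $i\in\{j,k\}$, and
otherwise follows from \eqref{eq:conv} and (M-EXC$[\R]$) for $i\in\suppp(z-y)$.
Likewise one of $(i,j)$ and $(h,j)$ is good: either $j\in\{i,h\}$, or the axiom
applies to $j\in\suppp(y-z)$.
If $s=0$, the same argument with $z-y=t\chi_{ij}$ shows that $(i,j)$ is good.

However, $(i,j)$ is not good, since $f'(y;i,j)>\sigma$ would then give
$g(s,t-\eps)<g(s,t)$.
Hence $s>0$, and both $(i,k)$ and $(h,j)$ are good.
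The midpoint of $z-2\eps\chi_{ik}$ and $z-2\eps\chi_{hj}$ is
$z-\eps\chi_{hk}-\eps\chi_{ij}$, so for small $\eps>0$ convexity yields
\[
 g(s-\eps,t-\eps)\le
 g(s,t)-\eps\bigl(f'(y;i,k)+f'(y;h,j)-\mu-\sigma\bigr)<g(s,t).
\]
This contradicts the choice of $(s,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Since $f$ is piecewise linear along a line, a long step ends at a point where
the slope in its direction differs from $\mu$.
The proof of \eqref{eq:inv} thus applies with long steps in place of unit steps
and Lemma~\ref{lem:poly} in place of Lemma~\ref{lem:key}.
It gives $\varphi(x')>\varphi(x)$.

On $\dom f$, the function $f$ is the maximum of finitely many affine functions,
and each finite slope $f'(y;i,j)$ equals $p(i)-p(j)$ for the gradient $p$ of
one of them. Hence $\varphi$ takes finitely many values, and the algorithm stops
with $\varphi(x)=0$. This $x$ is a minimizer by Proposition~\ref{prop:known}(i),
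whose proof in Section~\ref{app:known} covers the polyhedral case.
\end{proof}

\begin{remark}
Some rule for choosing directions is necessary.
It is left open in \cite{OS} whether the algorithm \textsc{PM-LSD}, which takes
long steps in arbitrary steepest directions, always terminates.
The following example, in the spirit of the golden-ratio examples for the
Ford--Fulkerson method (see \cite{Zwick}), shows that it need not.

Take vertices $1,\dots,6$ and an arc $(i,j+3)$ of capacity and cost one for all
distinct $i,j\in\{1,2,3\}$. The minimum cost $f(x)$ of a real flow with net
outflow vector $x$ is polyhedral M-convex \cite{MS}.
It equals $x(1)+x(2)+x(3)$ on $\dom f$, so no slope is below $-1$.

For $a\in[0,1]^3$, the vector $(a,-a)$ lies in $\dom f$ exactly when each
component of $a$ is at most the sum of the other two.
This is necessary because vertex $i$ cannot send flow to $i+3$.
It is sufficient because we can send $(a(i)+a(j)-a(l))/2$ along $(i,j+3)$,
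where $\{i,j,l\}=\{1,2,3\}$.
Moving along $\chi_{i+3}-\chi_i$ thus lowers $a(i)$, at slope $-1$, until it
equals the absolute difference of the other two components.
With $\theta=(\sqrt5-1)/2$, the long step lowering the largest component turns
the set of components $\{\theta^m,\theta^{m+1},\theta^{m+2}\}$ into
$\{\theta^{m+1},\theta^{m+2},\theta^{m+3}\}$.
Starting from $a=(1,\theta,\theta^2)$, this continues forever.
\end{remark}

\appendix
\section*{Appendix}
\section{Omitted Proofs}

The arguments below are standard. None of them is needed for the strict
increase of the slope.

\subsection{Proof of Proposition \ref{prop:known}}\label{app:known}

(i) Suppose that $y$ is not a minimizer, and let $z$ be a minimizer
$\ell_1$-nearest to $y$. One of $\suppp(z-y)$ and $\suppm(z-y)$ is nonempty,
so both are, by the exchange axiom. Take $i$ and $l$ as in \eqref{eq:exc}.
The vector $z-\chi_{il}$ is nearer to $y$ than $z$ is, so $f(z-\chi_{il})>f(z)$.
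Hence $f(y+\chi_{il})<f(y)$, and $\varphi(y)<0$.
In the polyhedral case, replace $\chi_{il}$ by $\eps\chi_{il}$ with small
$\eps>0$ and use \eqref{eq:conv}.

(ii) We use the minimizer-cut argument of Shioura \cite{S98}.
Put $\hat y=y+\chi_{hk}$. Among the minimizers nearest to $y$, choose $z$ with
$z(h)-z(k)$ largest. Suppose that $z(h)\le y(h)$.
Then (M-EXC) for $h\in\suppp(\hat y-z)$ gives $l\ne h$ with $z(l)>\hat y(l)$ and
\[
 f(\hat y)+f(z)\ge f(y+\chi_{lk})+f(z+\chi_{hl}).
\]
We also have $f(y+\chi_{lk})\ge f(\hat y)$ and $f(z+\chi_{hl})\ge f(z)$, so both
are equalities. As $f(\hat y)<f(y)$, the first equality forces $l\ne k$, whence
$z(l)>y(l)$. Thus $z+\chi_{hl}$ is another minimizer nearest to $y$, contrary to
the choice of $z$. Therefore $z(h)>y(h)$.
The same argument for the M-convex function $x\mapsto f(-x)$ gives $z(k)<y(k)$.
It follows that $\tau(\hat y)\le\|z-\hat y\|_1=\tau(y)-2$, and the triangle
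inequality gives the reverse bound. \qed

\subsection{Proof of Proposition \ref{prop:tak}}\label{app:tak}

The definition of $v$ gives $\varphi^R(y)\ge\zeta(q)$.
Let $z\in M(q+1)$ be $\ell_1$-nearest to $y$, take $i\in R\cap\suppp(z-y)$, and
let $l$ be as in \eqref{eq:exc}.
If $l\in R$, then $f(y+\chi_{il})\ge f(y)$, so $z-\chi_{il}$ is a member of
$M(q+1)$ nearer to $y$, which is impossible.
Hence $l\notin R$ and $f(z-\chi_{il})\ge v(q)=f(y)$.
Now \eqref{eq:exc} gives $f(y+\chi_{il})\le f(z)=v(q+1)$, so
$\varphi^R(y)\le\zeta(q)$. \qed

\begin{thebibliography}{99}

\bibitem{Fuj}
S.~Fujishige, \emph{Submodular Functions and Optimization}, 2nd ed., Elsevier, 2005.

\bibitem{LM}
E.~L.~Lawler and C.~U.~Martel, Computing maximal ``polymatroidal'' network flows,
\emph{Math. Oper. Res.} 7 (1982), 334--347.

\bibitem{M96}
K.~Murota, Convexity and Steinitz's exchange property,
\emph{Adv. Math.} 124 (1996), 272--311.

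\bibitem{Mbook}
K.~Murota, \emph{Discrete Convex Analysis}, SIAM, 2003.

\bibitem{MS}
K.~Murota and A.~Shioura, Extension of M-convexity and L-convexity to polyhedral
convex functions, \emph{Adv. Appl. Math.} 25 (2000), 352--427.

\bibitem{OS}
T.~Oki and A.~Shioura, Steepest descent algorithm for M-convex function
minimization using long step length, arXiv:2503.01110, 2025.

\bibitem{Sch}
P.~Sch\"onsleben, \emph{Ganzzahlige Polymatroid-Intersektions-Algorithmen},
Ph.D. thesis, ETH Z\"urich, 1980.

\bibitem{S98}
A.~Shioura, Minimization of an M-convex function,
\emph{Discrete Appl. Math.} 84 (1998), 215--220.

\bibitem{S22}
A.~Shioura, M-convex function minimization under L1-distance constraint and its
application to dock reallocation in bike-sharing system,
\emph{Math. Oper. Res.} 47 (2022); arXiv:1809.03126.

\bibitem{Tak}
K.~Takazawa, An efficient algorithm for minimizing M-convex functions under a
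color-induced budget constraint, \emph{Oper. Res. Lett.} 51 (2023).

\bibitem{Zwick}
U.~Zwick, The smallest networks on which the Ford--Fulkerson maximum flow
procedure may fail to terminate, \emph{Theoret. Comput. Sci.} 148 (1995), 165--170.

\end{thebibliography}

\end{document}
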